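# WHEN ONE RESOURCE SUFFICES IN AN UNSTABLE CONVEX PROGRAM

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Wolkowicz found a set of resources whose joint purchase has an infinite marginal value in an unstable convex program, and remarked that one resource is usually enough. For unstable programs with an attained optimum, we prove this remark in two senses. One resource is enough if the constraints in the equality set are differentiable and none of them is redundant. For arbitrary finite convex data, one resource is enough outside a set of right-hand sides of surface measure zero on the boundary of feasibility, and outside that set we determine the marginal value in every direction. We also give sharp bounds on the number of resources needed in general, and a square-root expansion of the optimal value at almost every boundary point, after almost every linear perturbation of the constraints.

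## 1. *Introduction.*

We study the programs

$$(P_b)\qquad \begin{cases}\text{minimize } f(y)\\ \text{subject to}\\ \qquad g^k(y)\le b_k,\quad k\in P=\{1,\dots,m\}\\ \qquad y\in R^n,\end{cases}$$

where $f,g^k:R^n\to R$ are convex and need not be differentiable. We think of $b_k$ as the stock of the $k^{th}$ resource and write $v(b)$ for the optimal cost.

Let $x$ solve $(P_b)$. A Kuhn-Tucker vector, when there is one, bounds the marginal saving from buying more resources. When there is none, the program is *unstable*, and buying a little of every resource gives an infinite marginal saving [11]. Call a set $S\subset P$ *vital* if

$$\nabla v(b;\mathbf 1_S)=-\infty ,$$

where $\mathbf 1_S$ is the indicator vector of $S$ and $\nabla v(b;e)$ is the directional derivative. A resource $k$ is vital if $\{k\}$ is.

Wolkowicz [16, Theorem 4.1] proved that a certain set of 'bad' constraints, if nonempty, is vital as a whole. He bounded the marginal values of the resources outside the equality set $P^=$ [16, Theorem 4.2]. He also remarked, without proof, that a single resource usually suffices once redundant constraints are dropped.

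The closest later work concerns the size of the saving. Square-root expansions are known for twice differentiable data under second order conditions [3], [10], and generic one-parameter families of smooth programs are classified in [13]. For convex polynomial constraints of degree at most $q$, Yi, Li and Pong [17] recently obtained an error bound with exponent $q^{-\min\{m,n\}}$. For nonsmooth data there are nondegeneracy theorems valid at Lebesgue almost every parameter, such as [6]. Statements of that kind about $b$ cannot reach unstable programs, since the unstable right-hand sides already form a Lebesgue null set.

Our aim is to decide when a single resource is vital. Assume that $(P_b)$ has a solution and is unstable, which is weaker than the hypothesis of [16, Theorem 4.1].

(i) Any vital set, including that of [16], can be pruned by a rule which uses the constraints alone. If the constraints in $P^=$ are differentiable and not redundant, then one of the bad resources is vital by itself. In general we bound the size of a smallest vital set sharply (Theorem 4.1).

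(ii) Exclude a set of $b$ of surface measure zero on the boundary of feasibility. Then, with no smoothness assumption, *each* resource in $P^=$ is vital by itself, there are at most $n$ of these, and every other resource has an exact two-sided shadow price. We find $\nabla v(b;e)$ for all $e\in R^m$ (Theorem 4.2). For polynomial constraints and a bounded solution set, the saving is then $O(t^{1/q})$, with an exponent independent of $m$ and $n$ (Corollary 4.3).

Finally, Theorem 4.3 gives a square-root expansion without smoothness or second order conditions, for almost every linear perturbation of the constraints and almost every boundary point. Its coefficient can vanish. For constraints with locally Lipschitz gradients it vanishes only if the program is stable.

Section 2 fixes notation and lists the results we quote. Section 3 develops three tools, and Section 4 contains the main results and examples showing their limits.

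## 2. *Preliminaries.*

Juxtaposition of vectors denotes the dot product. We write $\mathbf 1=\mathbf 1_P$ and $\mathbf 1_k=\mathbf 1_{\{k\}}$. The $j$-dimensional Hausdorff measure is $\mathcal H^j$, and $\mathcal H^0$ counts points.

The function $v(b)=\inf\{f(y):g(y)\le b\}$ is convex and nonincreasing, and may take the value $-\infty$. It is Borel, because each set $\{v<\alpha\}$ is $\sigma$-compact. Let

$$D=\{b:v(b)<\infty\}=g(R^n)+R^m_+ .$$

The interior of $D$ consists of the $b$ for which Slater's condition holds. Boundary points of $D$ are called *critical*. If there are any, they form a Lipschitz graph over $\mathbf 1^\perp$. "Almost every critical $b$" refers to $\mathcal H^{m-1}$.

Suppose that $v(b)$ is finite. The *gain* is

$$G(e)=v(b)-v(b+e),\qquad \omega(t)=G(t\mathbf 1).$$

The following are equivalent forms of instability [11], [15, Theorem 23.3]: no Kuhn-Tucker vector exists; $\partial v(b)=\emptyset$; $\omega(t)/t\to\infty$ as $t\downarrow0$. An unstable $b$ is critical. By monotonicity, if $S$ is vital then $\nabla v(b;e)=-\infty$ for every $e\ge0$ which is positive on $S$.

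For $b\in\overline D$, the cone of *singular multipliers* is

$$M(b)=\{\mu:\mu(z-b)\ge0\text{ for all }z\in D\}=\{\mu\ge0:\mu(g(y)-b)\ge0\text{ for all }y\}.$$

We put $r(b)=\dim M(b)$, so that $b$ is critical exactly when $r(b)\ge1$. Given $b\in D$, call $w\in R^m$ *admissible* if $b+tw\in D$ for some $t>0$. Then

$$\mu w>0\text{ for all }\mu\in M(b)\setminus\{0\}\quad\Longrightarrow\quad w\text{ is admissible}. \tag{2.1}$$

Indeed, if the ray $\{b+tw:t>0\}$ misses $D$, separation gives a nonzero $\mu\in M(b)$ with $\mu w\le0$.

Now let $x$ solve $(P_b)$, and let $P(x)$ be the set of constraints binding at $x$. The *equality set* $P^=$ consists of the constraints binding at every feasible point. It contains the support of every $\mu\in M(b)$.

The set of *bad* constraints, written $P^b_f(x)$ in [16], is denoted here by $P^{\rm bad}(x)$. It consists of those $k\in P^=$ for which some $d$ satisfies

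$$\nabla f(x;d)<0,\qquad \nabla g^j(x;d)\le0\ \ (j\in P(x)),\qquad g^k(x+sd)>b_k\ \ (s>0).$$

Theorem 4.1 of [16] states that $P^{\rm bad}(x)$ is vital if it is nonempty.

Constraint $k$ is *redundant* if deleting it leaves the optimal value unchanged. Thus it is not redundant exactly when there is a point $x^k$ with

$$f(x^k)<f(x),\qquad g^j(x^k)\le b_j\quad\text{for all }j\ne k. \tag{2.2}$$

We set

$$N=\{k\in P^=: g^k\text{ is redundant, or is not differentiable at }x\}.$$

Besides standard convex analysis [15], we use four results from measure theory.

(A) (Anderson and Klee [1].) The points of a closed convex set in $R^m$ at which the normal cone has dimension at least $s$ form a set of $\sigma$-finite $\mathcal H^{m-s}$ measure.

(B) (Caravenna and Daneri [5].) Let $\psi:R^l\to R$ be convex and differentiable. Disintegrate Lebesgue measure along the level sets $\Gamma$ of $\nabla\psi$, which are convex. Then almost every conditional measure is equivalent to $\mathcal H^{\dim\Gamma}$ on $\Gamma$. In particular, a Lebesgue measurable set which meets every $\Gamma$ in an $\mathcal H^{\dim\Gamma}$-null set is null.

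(C) (Eilenberg's inequality [9, 2.10.25].) If $X\subset R^m$, $\mathcal H^{i+j}(X)=0$ and $\pi:X\to R^m$ is Lipschitz, then $\mathcal H^i(\pi^{-1}(b))=0$ for $\mathcal H^j$-almost every $b$.

(D) (Alexandrov, see [8, Section 6.4].) A convex function has a second order Taylor expansion at almost every interior point of the set where it is finite.

## 3. *Substitution of Resources and Typical Right-Hand Sides.*

We first compare the gains in two directions. We then show how the purchase of one resource can relax other constraints, and finally we describe $v$ along the boundary of $D$.

PROPOSITION 3.1. *Suppose that $v(b)$ is finite, $0<\alpha<1$, and $e-\alpha e'$ is admissible. Then there is a constant $C$ such that*

$$G(te)\ge\alpha G(te')-Ct\quad\text{for all small }t>0. \tag{3.1}$$

*In particular, $\nabla v(b;e')=-\infty$ implies $\nabla v(b;e)=-\infty$.*

*Proof.* Put $w=e-\alpha e'$, and choose $y$ and $t_0>0$ with $g(y)\le b+t_0w$. For $\theta=t/t_0\le1-\alpha$,

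$$b+te=\alpha(b+te')+\theta(b+t_0w)+(1-\alpha-\theta)b .$$

Hence $v(b+te)\le\alpha v(b+te')+\theta f(y)+(1-\alpha-\theta)v(b)$. □

Part (a) of the next corollary is classical, see [15, Theorem 23.3].

COROLLARY 3.1. *Suppose that $v(b)$ is finite.*

(a) *If $(P_b)$ is unstable and $\mu e>0$ for all nonzero $\mu\in M(b)$, then $\nabla v(b;e)=-\infty$.*

(b) *If $M(b)=R_+\mu$ with $\mu\mathbf 1=1$, and $\mu e>0$, then for each $0<\alpha<1$ there is a $C$ such that, for small $t>0$,*

$$\alpha\,\omega(t\,\mu e)-Ct\le G(te)\le\alpha^{-1}\omega(t\,\mu e)+Ct. \tag{3.2}$$

*Proof.* In (a), compactness of the unit sphere and (2.1) show that $e-\alpha\mathbf 1$ is admissible for small $\alpha$. In (b), put $e'=(\mu e)\mathbf 1$. Both $e-\alpha e'$ and $e'-\alpha e$ are admissible by (2.1). In each case apply (3.1). □

The second tool rests on a sign pattern. The points $x^k$ of (2.2) produce a matrix which, up to sign, generates a Markov chain on the resources.

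PROPOSITION 3.2. *Suppose that $x$ solves $(P_b)$ and $\emptyset\ne T\subset P^=\setminus N$. For $i\in T$, choose $x^i$ as in* (2.2) *and put $d^i=x^i-x$. Suppose that there are numbers $\mu_j>0$, $j\in T$, with*

$$\sum_{j\in T}\mu_j\nabla g^j(x)d^i=0\quad\text{for all }i\in T. \tag{3.3}$$

*Then every $k\in T$ is vital, and $T\cap P^{\rm bad}(x)\ne\emptyset$.*

*Proof.* For $i,j\in T$ let $W_{ji}=\mu_j\nabla g^j(x)d^i$. If $j\ne i$, convexity gives

$$W_{ji}\le\mu_j\big(g^j(x^i)-b_j\big)\le0 .$$

By (3.3), each column of $W$ sums to zero. Draw an arc from $i$ to $j$ when $W_{ji}<0$. Fix $k\in T$. Let $K$ be the set of indices reachable from $k$, including $k$, and let $\rho(i)$ be the length of a shortest path from $k$ to $i$.

No arc leaves $K$, so the $K\times K$ submatrix $W'$ also has zero column sums. For small $\eta>0$ the matrix $I-\eta W'$ is column stochastic, and so it fixes a probability vector $\gamma$. Then $d=\sum_{i\in K}\gamma_id^i$ satisfies

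$$\nabla g^j(x)d=0\quad\text{for all }j\in K. \tag{3.4}$$

Next let $u=\sum_{i\in K}\delta^{\rho(i)}d^i$. Each $j\in K\setminus\{k\}$ is entered by an arc from some $i\in K$ with $\rho(i)=\rho(j)-1$. We can therefore fix $\delta>0$ so small that, for all such $j$,

$$\mu_j\nabla g^j(x)u\le\delta^{\rho(j)}W_{jj}+\delta^{\rho(j)-1}W_{ji}<0. \tag{3.5}$$

Put $\beta=\min_{i\in K}(f(x)-f(x^i))>0$ and $c=1+|\nabla g^k(x)u|$. Fix $\epsilon>0$ and let

$$y_s=x+s(d+\epsilon u).$$

For small $s>0$ this is a convex combination of $x$ and the $x^i$, $i\in K$, with total weight at least $s$ on the latter points. By (2.2),

$$f(y_s)\le f(x)-s\beta,\qquad g^j(y_s)\le b_j\quad(j\in P\setminus K).$$

By (3.4) and (3.5), for small $s$ we also have

$$g^j(y_s)<b_j\quad(j\in K\setminus\{k\}),\qquad g^k(y_s)\le b_k+s\epsilon c .$$

Thus $\nabla v(b;\mathbf 1_k)\le-\beta/(\epsilon c)$. Since $\epsilon$ is arbitrary, $k$ is vital.

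Finally, for $0<s\le1$ the point $x+sd$ improves on $x$ and satisfies all constraints outside $K$. Since $x$ is optimal, some constraint $j\in K$ is violated for arbitrarily small $s$, and hence for all $s>0$ by convexity. Together with (3.4), this gives $j\in P^{\rm bad}(x)$. □

For the third tool, let $b$ be critical with $v(b)$ finite, and set

$$\Phi(b)=\{z\in D:\mu(z-b)=0\text{ for all }\mu\in M(b)\}.$$

If $\nu$ lies in the relative interior $\operatorname{ri}M(b)$, then $\Phi(b)=\{z\in D:\nu(z-b)=0\}$. This is because $\nu-\epsilon\mu\in M(b)$ for each $\mu\in M(b)$ and small $\epsilon>0$. We call $b$ *typical* if, for every $w\in\Phi(b)-b$,

$$\nabla v(b;w)=-\nabla v(b;-w)\in R. \tag{3.6}$$

Larman [14] proved that the relative boundaries of the faces of a convex body have surface measure zero, and (B) refines this. We apply (B) to a parallel body of $D$. This gives a conclusion for each value of $r(b)$ separately, although the points with $r(b)\ge2$ have surface measure zero.

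PROPOSITION 3.3. *For each $r=1,\dots,m$, the set of $b$ such that $v(b)$ is finite, $r(b)=r$ and $b$ is not typical has $\mathcal H^{m-r}$ measure zero.*

*Proof.* If $r=m$, then $\Phi(b)=\{b\}$ and $b$ is typical. So let $r<m$, and assume that critical points exist. Let $\tilde D$ be the set of points at distance at most one from $D$, let $\Sigma$ be its boundary, and let $\pi$ be the nearest point map onto $\overline D$. The points of $\Sigma$ are exactly the points

$$z=b-\nu,\qquad b\in\overline D,\quad \nu\in M(b),\quad|\nu|=1.$$

Here $b=\pi(z)$ and $\nu$ depend continuously on $z$. The unit ball about $b$ lies in $\tilde D$, so $\nu$ is the only inner unit normal to $\tilde D$ at $z$. Since $\tilde D+R^m_+=\tilde D\ne R^m$, the surface $\Sigma$ is the graph over $\mathbf 1^\perp$ of a Lipschitz, differentiable convex function. The level sets of its gradient correspond to the faces $\Psi_\nu-\nu$, where $\Psi_\nu$ is the set of minimizers of the functional $\nu$ on $\overline D$.

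Let $X$ be the set of $z=b-\nu\in\Sigma$ such that $v(b)$ is finite and (3.6) fails for some $w$ with $b+w\in D$ and $\nu w=0$. As $v$ is Borel and directional derivatives are limits of sequences of difference quotients, these pairs $(z,w)$ form a Borel set. Its projection $X$ is analytic, and hence measurable.

Fix $\nu$ with $\Psi_\nu\ne\emptyset$, and let $l=\dim\Psi_\nu$. We claim that $X\cap(\Psi_\nu-\nu)$ is $\mathcal H^l$-null. If $l=0$, only $w=0$ can occur, and the intersection is empty. If $l\ge1$, work in the affine hull of $\Psi_\nu$. The boundary of the convex set $D\cap\Psi_\nu$ is null there. On the interior of that set, $v$ is either identically $-\infty$, or is finite, convex and differentiable almost everywhere. A point $b$ of differentiability satisfies (3.6) for all the $w$ in question. This proves the claim, and (B) gives $\mathcal H^{m-1}(X)=0$.

Now suppose that $v(b)$ is finite, $r(b)=r$ and $b$ is not typical. Then $b-\nu\in X$ for every unit vector $\nu\in\operatorname{ri}M(b)$, so

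$$\mathcal H^{r-1}\big(X\cap\pi^{-1}(b)\big)>0 .$$

By (C), with $i=r-1$ and $j=m-r$, such $b$ form an $\mathcal H^{m-r}$-null set. □

COROLLARY 3.2. *Suppose that $b$ is typical and $\mu\in\operatorname{ri}M(b)$. Then $P^=$ is the support of $\mu$. The cone $L$ generated by $\Phi(b)-b$ is a subspace of $\mu^\perp$ which contains every vector vanishing on $P^=$. Moreover, there is a $\lambda\ge0$ such that*

$$\nabla v(b;e)=-\lambda e\quad\text{for all }e\in L, \tag{3.7}$$

$$f(y)+\lambda(g(y)-b)\ge v(b)\quad\text{whenever }\mu(g(y)-b)=0. \tag{3.8}$$

*Proof.* If $w\in\Phi(b)-b$, then (3.6) shows that $b-sw$ lies in $D$, and so in $\Phi(b)$, for small $s>0$. Thus the convex cone $L$ is a subspace. On $L$ the function $\nabla v(b;\cdot)$ is finite, sublinear and odd, hence linear. Choose $\lambda$ satisfying (3.7).

If $\mu_k=0$, then $b+\mathbf 1_k\in\Phi(b)$, so $\pm\mathbf 1_k\in L$. Hence $-\mathbf 1_k$ is admissible, which means that $k\notin P^=$. Also $\lambda_k\ge0$, by monotonicity. Adding a large multiple of $\mu$ makes the other components of $\lambda$ nonnegative and preserves (3.7).

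If $\mu(g(y)-b)=0$, then $g(y)\in\Phi(b)$, and

$$f(y)\ge v(g(y))\ge v(b)+\nabla v(b;g(y)-b).$$

This gives (3.8). □

Inequality (3.8) says that at a typical $b$, one step of facial reduction [4] restores a multiplier. For conic programs, the link between one-step reduction and exposed faces of the image set appears in [7].

## 4. *Isolating Single 'Vital' Resources.*

Our first theorem applies to every unstable program which has a solution.

THEOREM 4.1. *Suppose that $x$ solves $(P_b)$ and that $(P_b)$ is unstable.*

(a) *Every vital set, and in particular $P^{\rm bad}(x)$ if it is nonempty, contains a vital set $S\subset P^=$ such that*

$$b_k=\min\{g^k(y):g^j(y)\le b_j\text{ for all }j\notin S\}\quad\text{for each }k\in S. \tag{4.1}$$

*Such a set is reached by deleting, one at a time, any index for which* (4.1) *fails.*

(b) *There is a vital set $S$ with*

$$|S|\le\max\{1,\ \min\{r(b),|N|\}\}. \tag{4.2}$$

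(c) *If $N=\emptyset$, then every resource in the support of a singular multiplier is vital, and at least one of these resources belongs to $P^{\rm bad}(x)$.*

*Furthermore, for $s=1,\dots,m$, the right-hand sides $b$ as above for which every vital set has at least $s$ elements form a set of $\sigma$-finite $\mathcal H^{m-s}$ measure.*

*Proof.* (a) Let $S$ be vital, and suppose that (4.1) fails for $k\in S$. Since $x$ is feasible, there is then a $y$ with $g^k(y)<b_k$ and $g^j(y)\le b_j$ for $j\notin S$. For small $\alpha>0$ and large $c$,

$$c\mathbf 1_{S\setminus\{k\}}-\alpha\mathbf 1_S\ge g(y)-b .$$

So the left side is admissible, and $S\setminus\{k\}$ is vital by Proposition 3.1. The deletions end with a vital set satisfying (4.1), and (4.1) implies $S\subset P^=$.

(b), (c) Instability gives $M(b)\ne\{0\}$. Suppose first that some nonzero $\mu\in M(b)$ has support $T$ disjoint from $N$. The point $x$ minimizes $\mu(g(\cdot)-b)$ over $R^n$, so $\sum_{j\in T}\mu_j\nabla g^j(x)=0$. Proposition 3.2 then applies to $T$. This proves (c), and proves (b) in this case.

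Otherwise $N$ meets the support of every nonzero singular multiplier. Let $S$ be a minimal subset of $N$ with this property. It is vital by Corollary 3.1(a). By minimality, for each $k\in S$ there is a singular multiplier whose support meets $S$ in $k$ alone. These multipliers are linearly independent, so $|S|\le r(b)$.

Finally, if every vital set has at least $s$ elements, then $r(b)\ge s$ by (b). Now apply (A). □

Deleting a redundant constraint preserves instability. So if all constraints are differentiable, and redundant ones are deleted one at a time until none remains, the reduced program always has a vital resource. This is a precise form of the remark following [16, Theorem 4.1]. For analytic constraints we can name all the vital sets.

COROLLARY 4.1. *Suppose that $x$ solves $(P_b)$ and that each $g^k$, $k\in P^=$, is real analytic and not redundant. Then a set is vital if and only if it meets $P^=$.*

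*Proof.* Necessity follows from Theorem 4.1(a). For sufficiency we combine Proposition 3.2 with facial reduction. Let $Q$ be a proper subset of $P^=$ such that

$$Z=\{y:g^j(y)\le b_j\text{ for all }j\in Q\}$$

is affine, starting with $Q=\emptyset$. No point of $Z$ satisfies all the constraints outside $Q$ strictly. By [15, Theorem 21.1] there is a nonzero $\mu\ge0$, with support $T\subset P\setminus Q$, such that $\mu(g(y)-b)\ge0$ on $Z$. It follows that $T\subset P^=$.

The point $x$ minimizes $\mu(g(\cdot)-b)$ on the affine set $Z$, and $x^i\in Z$ for $i\in T$. Hence (3.3) holds, and every $k\in T$ is vital.

On the convex set $Z'=\{y\in Z:g^j(y)\le b_j,\ j\in T\}$ we have $g^j=b_j$ for all $j\in T$. By analyticity the same holds on its affine hull, so $Z'$ is affine. Replace $Q$ by $Q\cup T$ and repeat until $Q=P^=$. □

The number $r(b)$ also limits the *best* way to spend a small budget. Given prices $p_k>0$ and a budget $t>0$, an *optimal purchase* is a maximizer of $G(e)$ subject to $e\ge0$ and $pe\le t$.

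COROLLARY 4.2. *Suppose that $(P_b)$ is unstable and has a nonempty bounded solution set. For each positive $p$ outside a finite union of proper subspaces, and all sufficiently small $t$, every optimal purchase involves at most $r(b)$ resources. If $M(b)=R_+\mu$, it involves only the resource which maximizes $\mu_k/p_k$.*

*Proof.* All the sets $\{y:f(y)\le\alpha,\ g(y)\le z\}$ are compact, since the nonempty ones share a recession cone. So $v$ is proper and lower semicontinuous.

Let $e^j$ be optimal purchases for budgets $t_j\downarrow0$, all with the same support $S$. Then $v(b+e^j)\to v(b)$. Since $b+e$ is interior to $D$ for positive $e$, the optimality condition [15, Theorem 27.4] gives $\lambda^j$ and $\theta_j\ge0$ such that

$$v(z)\ge v(b+e^j)-\lambda^j(z-b-e^j)\quad\text{for all }z, \tag{4.3}$$

with $0\le\lambda^j\le\theta_jp$, and $\lambda^j_k=\theta_jp_k$ for $k\in S$.

A bounded subsequence of $\theta_j$ would yield a subgradient of $v$ at $b$. Hence $\theta_j\to\infty$. Dividing (4.3) by $\theta_j$ shows that a limit point $\nu$ of $\lambda^j/\theta_j$ lies in $M(b)$. It satisfies $\nu\le p$, with equality on $S$.

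Now exclude those $p$ which agree with a vector of $\operatorname{span}M(b)$ in some $r(b)+1$ coordinates. They form a finite union of proper subspaces, and both assertions follow. □

We come to the main result. It assumes nothing about differentiability or redundancy.

THEOREM 4.2. *Let $f,g^k:R^n\to R$ be convex. For almost every critical $b$ the following holds. If $x$ solves $(P_b)$ and $(P_b)$ is unstable, then there are vectors $\mu\ge0$ and $\lambda\ge0$, with $\mu\mathbf 1=1$, and a subspace $L\subset\mu^\perp$, such that*

$$\nabla v(b;e)=\begin{cases}-\infty&\text{if }\mu e>0,\\ -\lambda e&\text{if }e\in L,\\ +\infty&\text{otherwise.}\end{cases} \tag{4.4}$$

*Moreover:*

(a) *$P^=$ is the support of $\mu$ and has at most $n$ elements. Every resource in $P^=$, and hence every resource in $P^{\rm bad}(x)$, is vital by itself.*

(b) *$L$ contains every vector vanishing on $P^=$. In particular, $\nabla v(b;\pm\mathbf 1_k)=\mp\lambda_k$ for $k\notin P^=$.*

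(c) *If $v$ never takes the value $-\infty$ and $\mu e>0$, then $G(te)/\omega(t\,\mu e)\to1$ as $t\downarrow0$.*

*Proof.* By (A) and Proposition 3.3, we may assume that $r(b)=1$ and that $b$ is typical. Write $M(b)=R_+\mu$ with $\mu\mathbf 1=1$, and take $L$ and $\lambda$ from Corollary 3.2. The first case of (4.4) is Corollary 3.1(a), and the second is (3.7). In the third case, $b+te\notin D$ for all $t>0$.

Part (c) follows from (3.2), since $\omega(t)/t\to\infty$ and $\alpha<1$ is arbitrary. Corollary 3.2 and (4.4) give the remaining statements, except for the bound on $|P^=|$.

Since $x$ minimizes $\mu g$, there are $\phi^k\in\partial g^k(x)$, $k\in P^=$, with $\sum\mu_k\phi^k=0$. Suppose that $\nu$ is supported in $P^=$ and $\sum\nu_k\phi^k=0$. For small $\epsilon>0$ we have $\mu+\epsilon\nu\ge0$, and $x$ minimizes $(\mu+\epsilon\nu)(g(\cdot)-b)$ with value zero. So $\mu+\epsilon\nu\in M(b)$, and $\nu$ is a multiple of $\mu$. Thus the $\phi^k$ span a space of dimension $|P^=|-1$.

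If that space were $R^n$, we could take $\phi\in\partial f(x)$ and solve $\phi+\sum_{k\in P^=}\kappa_k\phi^k=0$. Adding a large multiple of $\mu$ to $\kappa$ would give a Kuhn-Tucker vector. Therefore $|P^=|-1\le n-1$. □

By (c), the infinite shadow prices have finite ratios. At these $b$, to leading order, a unit of a vital resource $j$ is worth $\mu_j/\mu_k$ units of a vital resource $k$. It remains to estimate $\omega$.

COROLLARY 4.3. *Suppose that the $g^k$ are convex polynomials of degree at most $q$, where $q\ge1$, that $b$ is typical, and that the solution set of $(P_b)$ is nonempty and bounded. Then $\omega(t)=O(t^{1/q})$.*

*Proof.* Take $\mu$ and $\lambda$ as in Corollary 3.2. The polynomial $h=\mu(g-b)$ is convex and nonnegative. Its zero set $Z$ is nonempty and affine, and by convexity $h$ is invariant under translations parallel to $Z$. So $h\ge c>0$ at all points at distance at least one from $Z$.

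Along a unit normal issuing from $Z$, $h$ is a polynomial $\chi(s)$ of degree at most $q$ which is nondecreasing for $s\ge0$. Equivalence of norms on polynomials, applied to $\tau\mapsto\chi(s\tau)$ on $[0,1]$, gives $\chi(1)\le C_qs^{-q}\chi(s)$ for $0<s\le1$. Thus

$$h(y)\ge c'\min\{1,\operatorname{dist}(y,Z)\}^q\quad\text{for some }c'>0 .$$

This estimate is known, see [17, Proposition 2.3].

For $0<t\le1$, the programs $(P_{b+t\mathbf 1})$ have solutions $y_t$ in a fixed compact set, and $h(y_t)\le t\,\mu\mathbf 1$. Hence $\operatorname{dist}(y_t,Z)=O(t^{1/q})$. By (3.8) and local Lipschitz continuity,

$$f(y_t)+t\,\lambda\mathbf 1\ge f(y_t)+\lambda(g(y_t)-b)\ge v(b)-O(t^{1/q}). \qquad\square$$

Typicality is needed here. For even $q$, the familiar chain $g^1=y_1^q$, $g^k=y_k^q-y_{k-1}$ $(2\le k\le n)$, with $f=-y_n$ and $b=0$, has $\omega(t)\ge t^{1/q^n}$.

If the linear parts of the constraints also vary, one exponent serves for all convex data. The proof identifies the relaxed feasible sets with approximate subdifferentials. Their rescaled limit is the second order subdifferential of Hiriart-Urruty and Seeger [12], and we include the short computation.

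THEOREM 4.3. *Let $g^k:R^n\to R$ be convex, and replace $g(y)$ by $g(y)-Ay$, where $A$ is an $m\times n$ matrix. For Lebesgue almost every $A$, and almost every $b$ which is critical for these constraints, the following holds. The feasible set is a single point $x$, and $M(b)=R_+\mu$ with $\mu\mathbf 1=1$. There is a positive semidefinite matrix $H$ such that, for every convex $f:R^n\to R$ and every $e$ with $\mu e>0$,*

$$v(b+te)=v(b)-\sigma\sqrt{2t\,\mu e}+o(\sqrt t),\qquad \sigma=\min_{\phi\in\partial f(x)}\sqrt{\phi H\phi}. \tag{4.5}$$

*If the $g^k$ have locally Lipschitz gradients, then $\sigma>0$ if and only if the program is unstable.*

*Proof.* Write $Ay=A_0y+(ay)\mathbf 1$, where the columns of $A_0$ lie in $\mathbf 1^\perp$ and $a\in R^n$. Write $b=u+s\mathbf 1$ with $u\in\mathbf 1^\perp$. Let $h^*$ be the conjugate of

$$h(y)=\max_k\big(g^k(y)-(A_0y)_k-u_k\big).$$

Then $b$ is critical exactly when $h^*(a)<\infty$ and $s=-h^*(a)$. In that case the feasible set for $b+t\mathbf 1$ is

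$$F_t=\{y:h(y)+h^*(a)-ay\le t\},$$

the $t$-subdifferential of $h^*$ at $a$.

Fix $(A_0,u)$. By (D), almost every $a$ with $h^*(a)<\infty$ is interior to the domain of $h^*$ and admits $x$ and a positive semidefinite $H$ with

$$\Delta(z):=h^*(a+z)-h^*(a)-xz=\tfrac12 zHz+o(|z|^2). \tag{4.6}$$

The value $h^*(a)$ is lower semicontinuous in $(A_0,u,a)$, and (4.6) can be tested on rational $z$. So the triples admitting an expansion form the projection of a Borel set, which is measurable. By Fubini's theorem, (4.6) holds for almost every $A$ and almost every critical $b$. By (A), we may also assume that $r(b)=1$.

Now $F_0=\partial h^*(a)=\{x\}$, and each $F_t$ is compact. The formula for the support function of an approximate subdifferential [15, Section 23] shows that the support function of $(F_t-x)/\sqrt t$ at $w$ is

$$\inf_{\rho>0}\left(\frac{\Delta(\sqrt t\,\rho w)}{t\rho}+\frac1\rho\right).$$

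The first term is nonnegative and nondecreasing in $\rho$. As $t\downarrow0$ it tends to $\frac12\rho\,wHw$, uniformly for bounded $\rho$. The infimum therefore tends to $\sqrt{2wHw}$. Hence $(F_t-x)/\sqrt t$ converges in the Hausdorff metric to the possibly degenerate ellipsoid $E$ with this support function.

The difference quotients of $f$ at $x$ converge uniformly on compact sets. By the minimax theorem,

$$\frac{\omega(t)}{\sqrt t}\to\max_{d\in E}\ \min_{\phi\in\partial f(x)}(-\phi d)=\sqrt2\,\sigma .$$

Letting $\alpha\uparrow1$ in (3.2) now gives (4.5).

Clearly $\sigma>0$ implies instability. Conversely, suppose that the gradients are locally Lipschitz and the program is unstable. The compact set $-\partial f(x)$ misses the closed cone generated by the gradients of the binding constraints. Separation gives a $d$ with $\nabla f(x;d)<0$ along which these constraints have nonpositive derivatives. For some $C>0$ and all small $\tau>0$, we then have $x+\tau d\in F_{C\tau^2}$. So $\liminf\omega(t)/\sqrt t>0$. □

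*Remark 4.1.* The perturbation $A$ cannot be omitted, as $f(y)=y$, $g(y)=y^4$ shows. Nor is continuity of the gradients enough for the last assertion. Take $m=n=1$ and $f(y)=y$, and let the derivative of $g^*$ be a singular increasing homeomorphism of $R$. Then $g$ is continuously differentiable and every critical program is unstable, but $H=0$ for almost every $A$.

*Example 4.1.* The bounds in Theorem 4.1 are sharp. Fix $1\le s\le m$, and for $(y,z)\in R^m\times R$ let

$$f=-z-\sum_k y_k,\qquad g^k=|y_k|+z^2\ \ (k\le s),\qquad g^k=y_k\ \ (k>s).$$

Let $b$ lie in the $(m-s)$-dimensional subspace $b_1=\dots=b_s=0$. No constraint is redundant, and $r(b)=|N|=s$. For small $e\ge0$,

$$G(e)=\sum_ke_k+\sqrt\rho-s\rho,\qquad\rho=\min_{k\le s}e_k .$$

So a set is vital exactly when it contains $\{1,\dots,s\}$. If the variables $y_1,\dots,y_s$ are deleted from $f$ and $g$, the vital sets stay the same. The data are then smooth, but for $s\ge2$ each of the first $s$ constraints is redundant. Thus both kinds of constraint must be counted in $N$.

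*Example 4.2.* The set of [16] can be far from the smallest choice. For $m\ge2$, let $b=0$ and

$$f=z+y_1^2,\qquad g^1=y_1+\sqrt{y_1^2+y_2^2},\qquad g^k=y_2+z^2\ \ (2\le k\le m).$$

The feasible set is $\{y_1\le0,\ y_2=z=0\}$, the solution is $x=0$, and $P^{\rm bad}(x)=\{2,\dots,m\}$. Buying a proper subset of these $m-1$ resources does not change the feasible set. However, taking $y_2=-1$, $z=0$ and $y_1\to-\infty$ shows that $M(0)=R_+\mathbf 1_1$. By Corollary 3.1(a), resource 1 is vital by itself.

*Example 4.3.* Let $f=y_2$, $g^1=y_1^2+y_2^2$, $g^2=-y_1$ and $b=(s^2,-s)$ with $s>0$. The case $s=\sqrt2$ is [16, Example 4.1]. These unstable right-hand sides fill an arc of the boundary of $D$. Here $\mu$ is proportional to $(1,2s)$, and

$$G(te)\sim\sqrt{t(e_1+2se_2)}\quad\text{when }e_1+2se_2>0 .$$

Only the first constraint is bad, yet both resources are vital, as Corollary 4.1 and Theorem 4.2 predict.

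*Example 4.4.* The null set in Theorem 4.2 can have the full dimension $m-1$. Let $\varphi:[1,2]\to R$ be continuous with a graph of Hausdorff dimension 2. Such a function is obtained by joining scaled copies of the curves in [2] with dimensions tending to 2. Let $K$ be the convex hull of the points $c(s)=(s^2,-s,\varphi(s))$. For $(y,z)\in R^3\times R$, put

$$f=z,\qquad g=y+\operatorname{dist}(y,K)\mathbf 1+z^2\mathbf 1_1 .$$

A value $z$ is feasible for some $y$ exactly when $b-z^2\mathbf 1_1\in K+R^3_+$. Take $b=c(s)$. The functional $(1,2s,0)$ attains its minimum over $K$ only at $b$. Hence $v(b+t\mathbf 1_3)$ equals $0$ for $t\ge0$ and $+\infty$ for $t<0$, while $G(t\mathbf 1_1)\ge\sqrt t$. The program is unstable and $3\in P^=$, but resource 3 is not vital. So Theorem 4.2(a) fails on a set of dimension 2.

To sum up, let $(P_b)$ be solvable and unstable. At most $\max\{1,\min\{r(b),|N|\}\}$ resources have to be bought to obtain an infinite marginal saving. Each resource of the equality set does so alone, and no other resource does, in two cases: when the constraints of that set are analytic and not redundant, and, for arbitrary convex data, when $b$ avoids a set of surface measure zero. In the second case (4.4) gives every marginal value. For the remaining right-hand sides we have given bounds, but not a complete list of the vital sets.

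## REFERENCES

[1] R. D. Anderson and V. L. Klee, Jr., *Convex functions and upper semi-continuous collections*, Duke Mathematical Journal *19* (1952), 349-357.

[2] A. S. Besicovitch and H. D. Ursell, *Sets of fractional dimensions (V): On dimensional numbers of some continuous curves*, Journal of the London Mathematical Society *12* (1937), 18-25.

[3] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.

[4] J. M. Borwein and H. Wolkowicz, *Regularizing the abstract convex program*, Journal of Mathematical Analysis and Applications *83* (1981), 495-530.

[5] L. Caravenna and S. Daneri, *The disintegration of the Lebesgue measure on the faces of a convex function*, Journal of Functional Analysis *258* (2010), 3604-3661.

[6] D. Drusvyatskiy and A. S. Lewis, *Generic nondegeneracy in convex optimization*, Proceedings of the American Mathematical Society *139* (2011), 2519-2527.

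[7] D. Drusvyatskiy, G. Pataki, and H. Wolkowicz, *Coordinate shadows of semidefinite and Euclidean distance matrices*, SIAM Journal on Optimization *25* (2015), 1160-1178.

[8] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, Boca Raton, 1992.

[9] H. Federer, *Geometric Measure Theory*, Springer, New York, 1969.

[10] J. Gauvin and R. Janin, *Directional behaviour of optimal solutions in nonlinear mathematical programming*, Mathematics of Operations Research *13* (1988), 629-649.

[11] A. M. Geoffrion, *Duality in nonlinear programming: A simplified applications-oriented development*, SIAM Review *13* (1971), 1-37.

[12] J.-B. Hiriart-Urruty and A. Seeger, *The second-order subdifferential and the Dupin indicatrices of a non-differentiable convex function*, Proceedings of the London Mathematical Society (3) *58* (1989), 351-365.

[13] H. Th. Jongen, P. Jonker, and F. Twilt, *Critical sets in parametric optimization*, Mathematical Programming *34* (1986), 333-353.

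[14] D. G. Larman, *On a conjecture of Klee and Martin for convex bodies*, Proceedings of the London Mathematical Society (3) *23* (1971), 668-682.

[15] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[16] H. Wolkowicz, *Shadow prices for an unstable convex program*, Utilitas Mathematica *18* (1980), 119-139.

[17] M. Yi, G. Li, and T. K. Pong, *Error bound for convex inequality systems via error-bound residual functions*, arXiv:2612.36997, 2026.
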